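\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,natbib,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\one}{\mathds{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Regret--Violation Frontier of Dual Mirror Descent\\ under Lower Bounds on Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the dual mirror descent algorithm of Lobos, Grigas and Wen for online revenue maximization with two-sided cost constraints, and we determine the best guarantee that any choice of its reference function, constant step-size and starting point can give. Let $\delta$ be the Slater slack and let $M=\min\{1/\delta,\sqrt T\}$. For any fixed number of constraints and any regret level $1\le R\ll M\sqrt T$, the smallest worst-case violation of the lower bounds is $\Theta(\sqrt T\log(M\sqrt T/R))$. At regret $O(\sqrt T)$, the known polynomial dependence on $1/\delta$ can thus be reduced to a logarithm, and no further. With no slack, $O(\sqrt T)$ violation forces linear regret. With two constraints these lower bounds hold on deterministic problems, and the last one extends to prices derived from any monotone convex potential, separable or not. A single constraint that can be met in every period has no such barrier.
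\end{abstract}

\section{Introduction}

We consider an agent who sees i.i.d.\ contexts for $T$ periods and takes one action in each. The agent wants high revenue and must keep each of $K$ total costs between a lower and an upper bound. A typical example is a bidder whose advertisers each expect most of their budget to be spent. \citet{lobos} address this problem by pricing the costs and updating the prices with mirror descent. When the model parameters are known, they obtain $O(\sqrt T)$ regret, never exceed an upper bound, and miss the lower bounds by $O(\sqrt T)$.

These guarantees assume that the dual iterates stay bounded, which is verified for the Euclidean reference function under a Slater condition. With slack $\delta$ and step-size $\eta$, the regret bound is of order $\eta T+1/(\delta\eta)$ and the violation bound is of order $1/(\delta\eta)$. Lower bounds on cost make small slack a real concern, since a spending target may be barely reachable.

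The algorithm, however, accepts any separable strongly convex reference function. The price of a constraint can then grow with the accumulated shortfall in an almost arbitrary way. We ask how much this freedom is worth: \textit{(i)} can it remove the dependence on $\delta$, and \textit{(ii)} can it bring the violation below $\sqrt T$ if we accept more regret?

\subsection{Contributions}
Let $M:=\min\{1/\delta,\sqrt T\}$. We prove the following.
\begin{enumerate}
\item For every reference function, constant step-size and starting point, a violation guarantee $V\in[\sqrt T,T^{2/3}]$ forces regret at least $M\sqrt T e^{-O(V/\sqrt T)}$ (Theorem \ref{thm:lower}). In particular, violation $O(\sqrt T)$ costs regret $\Omega(\min\{T,\sqrt T/\delta\})$. For $K\ge2$ the proof uses only deterministic instances, on which solving the offline problem would give zero regret and zero violation.
\item The unmodified algorithm with the hyperbolic entropy matches this bound (Theorem \ref{thm:upper}). It needs neither a Slater condition nor an assumption on the iterates. One tuning, independent of $\delta$, has regret $O(\sqrt T)$ and violation $O(\sqrt T\log(2+M))$.
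\item Separability does not cause the barrier. With two constraints, prices given by the gradient of any monotone convex function of the shortfall suffer $\Omega(T)$ regret or $\Omega(\sqrt T)$ violation on a deterministic instance with at most nine actions (Theorem \ref{thm:potential}).
\item Two constraints are needed for the deterministic barrier. With one constraint that can be met in every period, regret $O(T/L)$ and violation $O(L\log T)$ are attainable for every $L\ge4$ (Proposition \ref{prop:one}).
\end{enumerate}

The lower bounds concern these families of algorithms and are not information-theoretic. As in the theorems of \citet{lobos}, the step-size is constant, and we make no claim about varying step-sizes. We take the model parameters as known, so the lower bounds apply even with a perfect learning process.

\subsection{Related Work}

Dual mirror descent for online allocation with upper bounds on cost is due to \citet{balseiro}. The model, benchmark and algorithm studied here are those of \citet{lobos}. For general long-term constraints, \citet{chiefari} show that dual gradient descent has $\tilde O(\sqrt T)$ regret and $\tilde O(\sqrt T/\delta)$ violation. \citet{kanoria} use non-Euclidean mirror maps to turn queue lengths into prices in closed networks.

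A second line of work weakens the Slater condition in models where the action is chosen before the data are seen. \citet{wei} replace it by bounded multipliers, and \citet{castiglioni} obtain $\tilde O(T^{3/4})$ bounds when it fails. \citet{sinha} use an exponential Lyapunov function against comparators that are feasible in every round. The closest result to our Theorem \ref{thm:upper} is by \citet{yu}. They add a regularizing term to the dual update and obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation for online convex optimization with stochastic constraints and no Slater condition. Thus neither exponential prices nor this pair of rates is new. What Theorem \ref{thm:upper} adds is that, in the allocation model, plain mirror descent attains them with no correction, together with the rest of the frontier. Its reference function comes from \citet{ghai}, and its proof borrows from \citet{shamir} the idea of using an earlier iterate as the comparator.

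Known lower bounds include $\Omega(\sqrt T)$ regret under hard budgets \citep{arlotto}, a convergence time bound in scheduling \citep{neely}, and a $\sqrt T$ bound for static prices in Fisher markets \citep{jalota}. All three rest on random arrivals. \citet{bala} bound from below the violation of one specific projection algorithm. We know of no earlier regret--violation lower bound that determines the best performance over all reference functions.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $[x]_+=\max\{x,0\}$. The inner product is $x\cdot y$, the Euclidean norm is $\lVert\cdot\rVert$, and $\one(\cdot)$ is an indicator. Logarithms are natural and $1/0=\infty$. ``Large $T$'' means larger than an absolute constant.

\section{Preliminaries and Algorithm}

An instance consists of an action set $\calZ$, a context distribution $\calP$, a revenue $f(z;w)\in[-1,1]$ and costs $c(z;w)\in\bbR^K$ with $\lVert c\rVert_\infty\le\bar C$. The $k$th total cost should lie in $[T\alpha_kb_k,Tb_k]$, where $b_k>0$ and $\alpha_k\in[-1,1)$. Let $\underline b=\min_kb_k$ and $\bar b=\max_kb_k$.

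For $\gamma\in[0,1]$, let $\OPT(\calP,\gamma)$ be the expected optimal value of the hindsight problem after $f$ and $c$ are replaced by $(1-\gamma)f+\gamma\bbE_\calP f$ and $(1-\gamma)c+\gamma\bbE_\calP c$. The benchmark of \citet{lobos} is $\OPT(\calP)=\max_\gamma\OPT(\calP,\gamma)$. We call an instance \emph{deterministic} if it has a single context. All these benchmarks then coincide.

\begin{definition}[Slack]
An instance has slack $\delta\ge0$ if $\OPT(\calP)>-\infty$ and, when $\delta>0$, some rule $z(w)$ satisfies $\alpha_kb_k+\delta\le\bbE[c_k(z(w);w)]\le b_k-\delta$ for all $k$.
\end{definition}

\subsection{Dual Mirror Descent and Performance Measures}

A \emph{tuning} is a triple $(h,\eta,\lambda^1)$, where $h(\lambda)=\sum_kh_k(\lambda_k)$ with each $h_k:\bbR\to\bbR$ differentiable and strongly convex, $\eta>0$, and $\lambda^1\in\bbR^K$. A tuning may depend on $T$, $K$, $\delta$ and the desired guarantees. We assume that the maximum in Step 1 below is attained. Our results hold for every tie-breaking rule.

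\begin{algorithm}[h]
\caption{Dual mirror descent \citep[Algorithm 2]{lobos} with known parameters}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE 1. Observe $w^t$ and play $z^t\in\arg\max_{z\in\calZ}f(z;w^t)-\lambda^t\cdot c(z;w^t)$, with revenue $f^t$ and costs $c^t$.
\STATE 2. Set $\tilde g^t_k=-c^t_k+b_k(\one(\lambda^t_k\ge0)+\alpha_k\one(\lambda^t_k<0))$ for $k\in[K]$.
\STATE 3. Define $\lambda^{t+1}$ by $\nabla h(\lambda^{t+1})=\nabla h(\lambda^t)-\eta\tilde g^t$.
\STATE 4. Stop if $Tb_k-\sum_{s\le t}c^s_k<\bar C$ for some $k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\tau$ be the last period played. The \emph{regret} and the \emph{violation} are
\[
\OPT(\calP)-\bbE\sum_{t\le\tau}f^t
\qquad\text{and}\qquad
\max_{k}\ \bbE\Big[T\alpha_kb_k-\sum_{t\le\tau}c_k^t\Big].
\]
Define the realized dual function and its mean by
\[
D_t(\lambda)=\max_{z\in\calZ}\{f(z;w^t)-\lambda\cdot c(z;w^t)\}+\sum_k\max\{b_k\lambda_k,\alpha_kb_k\lambda_k\},\qquad D(\lambda)=\bbE D_t(\lambda).
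\]
Proposition 1 of \citet{lobos} states that $\OPT(\calP)\le TD(\lambda)$ for all $\lambda\in\bbR^K$. Directly from the definitions,
\begin{equation}\label{eq:sub}
f^t+\lambda\cdot\tilde g^t\le D_t(\lambda)\quad\text{for all }\lambda,\text{ with equality at }\lambda=\lambda^t.
\end{equation}

\subsection{A Normalized Class of Instances}

Let $\calI_K(\delta)$ be the class of instances with slack $\delta$, $b_k=2$, $\alpha_k=1/2$, and costs in $[0,2]^K$. Here $\bar C=2$ and $\tau=T$, so only the lower bounds matter. We describe an action by its \emph{shortfall} $a_k=1-c_k\in[-1,1]$ and its revenue. The lower bounds read $\sum_ta^t_k\le0$.

Call $\mu=-\lambda$ the \emph{price}. Step 1 maximizes the \emph{score} $f-\mu\cdot a$. The function
\[
\psi_k(\mu)=\big(h_k'(0)-h_k'(-\mu)\big)/\eta
\]
is an increasing bijection of $\bbR$ with $\psi_k(0)=0$. In terms of the \emph{state} $q^t_k=\psi_k(\mu^t_k)$, Step 3 becomes
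\begin{equation}\label{eq:state}
q_k^{t+1}=q_k^t+a_k^t+\one(q_k^t\le0).
\end{equation}

\section{Lower Bound and Related Results}

\subsection{The Frontier}

Our main result applies to all tunings. Recall that $M=\min\{1/\delta,\sqrt T\}$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $K\ge1$, $T\ge C$, $0\le\delta\le1/32$ and $\sqrt T\le V\le T^{2/3}$. If a tuning has violation at most $V$ on all instances in $\calI_K(\delta)$, then on some instance in $\calI_K(\delta)$ its regret is at least
\[
M\sqrt T\,\exp\big(-CV/\sqrt T\big).
\]
For $K\ge2$ the statement remains true with $\calI_K(\delta)$ replaced by its deterministic instances.
\end{theorem}

The matching tuning uses the hyperbolic entropy with a parameter $\beta>0$:
\begin{equation}\label{eq:hyp}
h_k(\lambda)=\lambda\operatorname{arcsinh}(\lambda/\beta)-\sqrt{\lambda^2+\beta^2},\qquad \eta=1/L,\qquad\lambda^1=0.
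\end{equation}
In $T$ periods the iterates can only reach a bounded interval. Continuing $h_k$ quadratically outside that interval makes it strongly convex without changing the algorithm, so \eqref{eq:hyp} is a tuning.

\begin{theorem}\label{thm:upper}
Use \eqref{eq:hyp} with $L=7(\bar C+\bar b)\sqrt T$ on any instance with slack $\delta\ge0$, and let
\[
Y=2L\log\Big(4K+\frac8\beta\min\Big\{\frac1\delta,\frac TL\Big\}\Big).
\]
Then the violation is at most $Y+(\bar b/\underline b)(Y+\bar C)$, and the regret is at most
\[
K\beta L+\frac{\bar C}{\underline b}+\frac L{\underline b}\Big[\log\frac4{\beta\underline b}\Big]_+ .
\]
On $\calI_K(\delta)$ the violation is at most $Y$ and the regret is at most $K\beta L$.
\end{theorem}

For fixed $K$, $b$ and $\bar C$, the choice $\beta=1$ gives regret $O(\sqrt T)$ and violation $O(\sqrt T\log(2+M))$ without knowledge of $\delta$. The choice $\beta=M$ gives regret $O(M\sqrt T)$ and violation $O(\sqrt T)$.

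Let $V^*(R)$ be the infimum of the worst-case violation on $\calI_K(\delta)$, taken over the tunings whose worst-case regret on $\calI_K(\delta)$ is at most $R$.

\begin{corollary}\label{cor}
There is an absolute constant $C_1$ such that, for $0\le\delta\le1/32$ and $1\le R\le M\sqrt T/C_1$,
\[
\frac1{C_1}\sqrt T\log\frac{M\sqrt T}R\ \le\ V^*(R)\ \le\ C_1\sqrt T\log\frac{KM\sqrt T}R .
\]
\end{corollary}

When $\delta=0$ there is therefore almost no trade-off. Regret $1$ and regret $T^{0.99}$ both require violation $\Theta(\sqrt T\log T)$.

\subsection{The Role of Separability and of the Second Constraint}

One might try to escape Theorem \ref{thm:lower} by letting each price depend on all the shortfalls. A \emph{potential rule} maximizes the score at the price $\mu^t=\nabla\Phi(\sum_{s<t}a^s)$, where $\Phi:\bbR^K\to\bbR$ is convex, differentiable and nondecreasing in each coordinate. The function $\Phi$ may depend on $T$. This class contains lazy mirror descent on nonnegative prices with a constant step-size and any strongly convex reference function.

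\begin{theorem}\label{thm:potential}
For large $T$ and every potential rule, there is a deterministic instance in $\calI_2(0)$ with at most nine actions on which the regret exceeds $10^{-6}T$ or the violation exceeds $10^{-6}\sqrt T$.
\end{theorem}

For $K=1$, the proof of Theorem \ref{thm:lower} uses an instance with some infeasible context sequences, which is the situation that $\OPT(\calP)$ was designed for. The next result shows that this cannot be avoided.

\begin{proposition}\label{prop:one}
Consider an instance in $\calI_1(0)$ in which every context has an action with $a\le0$. For $\beta=1$ and any $L\ge4$, the tuning \eqref{eq:hyp} has regret at most $12T/L$ and violation at most $L\log(2+8T/L)$.
\end{proposition}

For example, on deterministic instances a violation of $O(T^{1/4}\log T)$ is compatible with regret $O(T^{3/4})$ when $K=1$, but forces regret $\Omega(T)$ when $K=2$.

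\subsection{Proof Sketch}

The proof of Theorem \ref{thm:lower} has two parts. First, three small instances constrain the maps $\psi_k$. Low regret requires the price to be small near the starting state, and low violation requires it to be large after a shortfall of $O(V)$. If these two prices are too far apart, then somewhere the price quadruples while the state moves by only a small multiple of $\sqrt T$.

Second, we build an instance that draws the prices to such a level $\rho$. With two constraints, the profitable actions are selected only when the two prices agree to within $r\asymp\rho/\sqrt T$. Each such action also transfers half a unit of shortfall between the constraints. Near $\rho$ the prices are so sensitive that this transfer destroys their agreement, and the next period earns nothing. The total loss is of order $rT\asymp\rho\sqrt T$.

One difficulty remains. The algorithm earns extra revenue from the shortfall it accumulates on the way to $\rho$, and this could cancel the loss. We therefore offer a geometric ladder of actions. It moves the state quickly while the price is low, yet pays only a small fraction of $r$ per period.

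\section{Proofs}

\subsection{Intermediate Results}

In this subsection $K\in\{1,2\}$, $T$ is large, $0\le\delta\le1/32$ and $\sqrt T\le V\le T^{2/3}$. Fix a tuning and put
\[
\zeta=10^{-4},\qquad P=\frac1{16}\min\Big\{\frac1\delta,\frac TV\Big\},\qquad n=2+\Big\lceil\frac{32V}{\zeta\sqrt T}\Big\rceil,\qquad\rho_l=4^{l-n}P\quad(0\le l\le n).
\]
Note that $P\le\sqrt T/16$. Let $\Psi(\rho)=\sum_k\psi_k(\rho)$ and $\sigma^t=\sum_kq^t_k$. Define the intervals
\[
J_0=\big[\min\{\sigma^1,\Psi(\rho_0)\},\Psi(\rho_0)\big),\qquad J_l=\big[\Psi(\rho_{l-1}),\Psi(\rho_l)\big)\quad(1\le l\le n),
\]
and the weighted lengths $W_j=\sum_{l\le j}2^{l-j}|J_l|$. Finally, let $I$ be the largest integer with $4^I\le\sqrt T/48$. We will use that
\begin{equation}\label{eq:small}
n=O(T^{1/6}),\qquad 2^I=\Theta(T^{1/4}),\qquad 2^{-I}V=O(T^{5/12}).
\end{equation}

Proposition \ref{prop:steep} finds a level at which the price is steep. Propositions \ref{prop:two} and \ref{prop:noise} turn such a level into regret.

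\begin{proposition}\label{prop:steep}
Suppose that the violation is at most $V$ and the regret is at most $\rho_0\sqrt T$ on all deterministic instances in $\calI_K(\delta)$. Then
\begin{equation}\label{eq:steep}
\sum_{l=0}^n|J_l|\le16V,\qquad\text{and}\qquad W_j\le\zeta\sqrt T\ \text{ for some }j\in\{3,\dots,n\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $k$. We use three instances, listing actions as pairs $(a_k,f)$. If $K=2$, every action has shortfall $-\delta$ in the other coordinate, which then has no effect on the choice. In each instance the last action certifies the slack, and $\OPT(\calP)\ge0$.

\textbf{Step 1.} Take the actions $(2V/T,1)$ and $(-\delta,0)$. The first is chosen whenever $\mu_k\le P$. Choosing it in every period would give violation $2V$, so $q_k^t>\psi_k(P)$ for some $t\le T$. By \eqref{eq:state} and induction, $q_k^t\le\max\{q_k^1,2\}+2V(t-1)/T$. Hence
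\[
\psi_k(P)\le[q_k^1]_++4V.
\]

\textbf{Step 2.} Let $e=\max\{\delta,2V/T\}$ and take the actions $(0,0)$ and $(-e,-\rho_0e)$. While $q_k>\psi_k(\rho_0)>0$, the second is chosen and $q_k$ falls by $e$. The regret is therefore at least $\rho_0\min\{2V,q_k^1-\psi_k(\rho_0)\}$. It is at most $\rho_0V$ by assumption, so
\[
[q_k^1]_+\le\psi_k(\rho_0)+V.
\]

\textbf{Step 3.} Take the actions $(1,0)$, $(0,0)$ and $(-\delta,-1)$. By the regret assumption, the last is chosen at most $\rho_0\sqrt T$ times. While $q_k<0$, the first is chosen and $q_k$ rises by $2$. If $q_k^1<-4V$, the violation would be at least $2V-\delta\rho_0\sqrt T>V$. Hence $q_k^1\ge-4V$.

Together these steps give $\psi_k(P)-q_k^1\le8V$ and $\psi_k(P)-\psi_k(\rho_0)\le5V$. Summing over $k$ proves the first claim. It implies $\sum_{j=3}^nW_j\le32V$, and the second claim follows from the choice of $n$.
\end{proof}

\begin{proposition}\label{prop:two}
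If $K=2$ and \eqref{eq:steep} holds, then the regret is at least $0.48\rho_j\sqrt T$ on some deterministic instance in $\calI_2(\delta)$.
\end{proposition}

\begin{proof}
\textbf{Step 1. The instance.} Let $r=2\rho_j/\sqrt T\le1/8$. The interval $[\rho_j/4,\rho_j]$ contains at least $\sqrt T/16$ non-overlapping intervals of length $4r$. Across it, $\Psi$ increases by $|J_j|\le\zeta\sqrt T$. So the midpoint $\rho$ of one of these intervals satisfies
\begin{equation}\label{eq:window}
\Psi(\rho+2r)-\Psi(\rho-2r)\le1/32.
\end{equation}
Put $\epsilon=1/(20\sqrt T)$, $\delta'=\max\{\delta,8/\sqrt T\}\le1/32$, $u=(1,1)$ and $v=(1,-1)$. By \eqref{eq:small}, $2^I\epsilon\le1/4$. The actions are the following, with both signs available.
\begin{center}
\begin{tabular}{lll}
\toprule
Action & Shortfall & Revenue\\
\midrule
up$_i$, $0\le i\le I$ & $\pm v/2+2^i\epsilon u$ & $r+2\rho\epsilon(2-2^{-i})$\\
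down & $\pm v/2-\delta'u$ & $r-2\rho\delta'$\\
swap & $\pm v$ & $0$\\
steady & $0$ & $0.9r$\\
safe & $-\delta u$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
We have $4\rho\epsilon\le r/10$ and $r\le2\rho\delta'\le1$. Thus up actions earn at most $1.1r$, and down actions earn an amount in $[-1,0]$. The safe action certifies the slack, and the steady action gives $\OPT(\calP)\ge0.9rT$.

\textbf{Step 2. Which action is chosen.} Write $m=\mu_1+\mu_2$ and $d=|\mu_1-\mu_2|$. With the better sign, swap has score $d$, while up$_i$ and down have scores
\[
r+d/2+2\rho\epsilon(2-2^{-i})-2^i\epsilon m\qquad\text{and}\qquad r+d/2+\delta'(m-2\rho).
\]
The score of up$_i$ is at most $r+d/2+2^i\epsilon(2\rho-m)$, with equality for $i=0$. The best score is therefore at least $r+\delta'[m-2\rho]_+$, so steady and safe are never chosen.

Suppose that down is chosen. Comparison with up$_0$ gives $m\ge2\rho$, and comparison with swap gives $d\le2r+(m-2\rho)$. Hence
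\begin{equation}\label{eq:down}
\min_k\mu_k=(m-d)/2\ge\rho-r.
\end{equation}
Suppose that up$_i$ is chosen. Comparison with down gives $m\le2\rho$, and comparison with swap gives $d\le3r+[-m]_+$. Hence
\begin{equation}\label{eq:up}
\max_k\mu_k=(m+d)/2\le\rho+2r.
\end{equation}
If $i<I$, comparison with up$_{i+1}$ also gives $m\ge4^{-i}\rho>0$. Then $m\le2\min_k\mu_k+3r$. Since $3r\le24\rho/\sqrt T\le4^{-I}\rho/2$, we obtain
\begin{equation}\label{eq:ladder}
4^{-i}\rho\le4\min_k\mu_k .
\end{equation}

\textbf{Step 3. Few up actions occur far from the level.} Call period $t$ \emph{far} if $\sigma^t<\Psi(\rho)-1/8$. By \eqref{eq:state}, only a down action can decrease $\sigma$. By \eqref{eq:window} and \eqref{eq:down}, such an action starts at $\sigma\ge\Psi(\rho)-1/32$ and ends at $\sigma\ge\Psi(\rho)-3/32$. So the far periods form an initial segment of time, during which $\sigma^t$ is nondecreasing and lies in $J_0\cup\dots\cup J_j$.

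If $\sigma^t\in J_l$, then $\min_k\mu_k^t<\rho_l$. By \eqref{eq:ladder} and $\rho\ge\rho_{j-1}$, an up$_i$ action chosen in that period has $i=I$ or $i\ge j-l-2$. It raises $\sigma$ by at least $2^{i+1}\epsilon$. The number of far periods with an up action is therefore at most
\[
\sum_{l\le j}\Big(1+|J_l|\,\frac{4\cdot2^{l-j}+2^{-I}}{2\epsilon}\Big)\le n+1+\frac{2W_j+8\cdot2^{-I}V}{\epsilon}\le40\zeta T+O(T^{11/12})\le\frac T{20}.
\]

\textbf{Step 4. Afterwards, no two up actions are consecutive.} Suppose that an up action is chosen in a period that is not far. By \eqref{eq:window} and \eqref{eq:up}, $q_k\le\psi_k(\rho)+1/32$ for both $k$. Since $q_1+q_2\ge\Psi(\rho)-1/8$, it follows that
\[
q_1-\psi_1(\rho)\in[-5/32,\,1/32].
\]
This interval has length $3/16$. An up action changes $q_1$ by $\pm1/2+2^i\epsilon$, possibly plus $1$, and hence by at least $1/4$ in absolute value. So the next period, which is also not far, cannot have an up action.

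In total there are at most $T/20+(T+1)/2\le0.6T$ up actions, and no other chosen action has positive revenue. The regret is at least $(0.9-0.6\cdot1.1)rT=0.48\rho_j\sqrt T$.
\end{proof}

\begin{proposition}\label{prop:noise}
If $K=1$ and \eqref{eq:steep} holds, then the regret is at least $\frac58\rho_j\sqrt T$ on some instance in $\calI_1(\delta)$ with two contexts.
\end{proposition}

\begin{proof}
\textbf{Step 1. The instance.} Write $\psi=\psi_1$. Put $\rho=\rho_{j-3}=\rho_j/64$, $\epsilon=12/\sqrt T$ and $\delta'=\max\{\delta,\epsilon\}$. The context $w$ is uniform on $\{\pm1/2\}$. An action is a number $z$, with shortfall $w+z$. The choices are:
\begin{itemize}
\item up$_i$ for $0\le i\le I$, with $z=2^i\epsilon$ and revenue $\rho\epsilon(2-2^{-i})$;
\item steady, with $z=0$ and revenue $0$;
\item down, with $z=-\delta'$ and revenue $-\rho_j\delta'$.
\end{itemize}
All revenues lie in $[-1,1]$, and $|z|\le1/4$. Down certifies the slack, and steady gives $\OPT(\calP)\ge\OPT(\calP,1)\ge0$. Comparing scores, down is chosen if $\mu>\rho_j$, and some up action is chosen if $\mu<\rho$. If up$_i$ is chosen with $i<I$, then $\mu\ge4^{-i}\rho/2$.

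\textbf{Step 2. A convex test function.} We use a discrete version of the standard occupation-time argument for random walks. Let $U$ have derivative $u_1+u_2$, where
\[
u_1(q)=\max\Big\{2^{-I},\min\Big\{1,\sqrt{[\psi^{-1}(q)]_+/\rho}\Big\}\Big\}.
\]
The function $u_2$ rises linearly from $0$ to $1$ on $[\psi(\rho)-1,\psi(\rho_j)+1]$ and is constant on either side. This interval has length $\ell\le4W_j+2$, so $1/(32\ell)\ge\epsilon$. The function $U$ is convex and $0<U'\le2$. We claim that
\begin{equation}\label{eq:drift}
U(q^{t+1})-U(q^t)\ge U'(q^t)w^t+\epsilon/2-3\delta'\one(z^t=-\delta').
\end{equation}
By convexity and \eqref{eq:state}, the left side is at least $U'(q^t)(w^t+z^t)$. There are three cases.
\begin{itemize}
\item If $\mu^t<\rho$, some up$_i$ is chosen and $u_1(q^t)2^i\epsilon\ge\epsilon/\sqrt2$.
\item If $\mu^t>\rho_j$, down is chosen and $U'(q^t)z^t\ge-2\delta'\ge\epsilon/2-3\delta'$.
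\item Otherwise $q^t\in[\psi(\rho),\psi(\rho_j)]$, and the state moves by $|w^t+z^t|\ge1/4$. The slope of $u_2$ adds at least $1/(32\ell)\ge\epsilon$ to the linear bound, while $U'(q^t)z^t\ge-2\delta'\one(z^t=-\delta')$.
\end{itemize}
This proves \eqref{eq:drift}.

\textbf{Step 3. The test function grows little.} Let $\bar q=\max\{q^1,\psi(\rho_j)\}$. On $J_l$ we have $u_1\le2^{-I}+8\cdot2^{l-j}$, so
\[
U(\bar q)-U(q^1)\le16\cdot2^{-I}V+8W_j+\ell\le\sqrt T/2.
\]
Above $\bar q$ the state moves by $w^t-\delta'$. Considering the last time at which it is at most $\bar q$, we get
\[
[q^{T+1}-\bar q]_+\le2+\max_{s\le T}\Big|\sum_{t=s}^Tw^t\Big|.
\]
By Doob's $L^2$ inequality the maximum has mean at most $\sqrt T$. Since $U'\le2$, we conclude that $\bbE U(q^{T+1})-U(q^1)\le3\sqrt T$.

Let $N$ be the expected number of down actions. Summing \eqref{eq:drift} and taking expectations gives $6\sqrt T-3\delta'N\le3\sqrt T$, so $\delta'N\ge\sqrt T$. The expected revenue is at most $2\rho\epsilon T-\rho_j\delta'N\le-\frac58\rho_j\sqrt T$.
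\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
If $K>2$, give every action shortfall $-\delta$ in coordinates $3,\dots,K$. These coordinates shift all scores equally, and by separability they do not affect the first two prices. So we may assume $K\le2$.

Suppose that the regret is at most $\rho_0\sqrt T$ on all the instances under consideration. Then Proposition \ref{prop:steep} gives \eqref{eq:steep}. Since $\rho_j\ge64\rho_0$, Proposition \ref{prop:two} or \ref{prop:noise} yields a contradiction. Some instance therefore has regret greater than
\[
\rho_0\sqrt T=4^{-n}P\sqrt T\ge\frac{\sqrt T}{16V}\,4^{-n}M\sqrt T\ge M\sqrt T\exp(-CV/\sqrt T).
\]
The last step uses $V\ge\sqrt T$ and $n=O(V/\sqrt T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $y^t=-\sum_{s<t}\tilde g^s$, $\Phi(y)=\beta L\sum_k\cosh(y_k/L)$ and $\Phi_t=\Phi(y^t)$. Then $\lambda^t=\nabla\Phi(y^t)$. Since $\lVert\tilde g^t\rVert_\infty/L\le1/(7\sqrt T)$, Taylor's theorem gives
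\begin{equation}\label{eq:taylor}
\Phi_{t+1}-\Phi_t\le-\lambda^t\cdot\tilde g^t+\kappa\Phi_t,\qquad\kappa=1/(49T).
\end{equation}
Let $D^*=\inf D$, so that $-1\le\OPT(\calP)/T\le D^*\le D(0)\le1$. Define
\[
F=\bbE\Phi_{\tau+1},\qquad S=\bbE\sum_{t\le\tau}\Phi_t,\qquad\Gamma=\bbE\sum_{t\le\tau}(D(\lambda^t)-D^*),\qquad X=\bbE\sum_{t\le\tau}(f^t-D^*).
\]
The event $\{t\le\tau\}$ and the vectors $\lambda^1,\dots,\lambda^t$ are determined before $w^t$ is drawn. So $D_t$ may be replaced by $D$ in the expectations below. Summing \eqref{eq:taylor} and using the equality in \eqref{eq:sub},
\begin{equation}\label{eq:basic}
F+\Gamma\le K\beta L+X+\kappa S.
\end{equation}

\textbf{Step 1. Absorbing $\kappa S$.} Let $B(y',y)=\Phi(y')-\Phi(y)-\nabla\Phi(y)\cdot(y'-y)\ge0$. We claim that
\begin{equation}\label{eq:breg}
\Phi(y)\le21\Phi(y')+B(y',y).
\end{equation}
It suffices to treat one coordinate, with $x=y_k/L\ge0$ and $x'=y_k'/L$. If $x\le3$ or $x'\ge x-3$, then $\cosh x\le e^3\cosh x'$. Otherwise $\cosh x'-\cosh x-(x'-x)\sinh x\ge3\sinh x-\cosh x\ge\cosh x$. This proves the claim.

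For $s\le t\le\tau$, \eqref{eq:taylor} and \eqref{eq:sub} give
\[
B(y^{t+1},y^s)-B(y^t,y^s)\le(\lambda^s-\lambda^t)\cdot\tilde g^t+\kappa\Phi_t\le D_t(\lambda^s)-D_t(\lambda^t)+\kappa\Phi_t.
\]
Sum over $t=s,\dots,\tau$, take expectations and use $D(\lambda^t)\ge D^*$. This gives
\[
\bbE[\one(s\le\tau)B(y^{\tau+1},y^s)]\le T\,\bbE[\one(s\le\tau)(D(\lambda^s)-D^*)]+\kappa S.
\]
Now apply \eqref{eq:breg} with $y=y^s$ and $y'=y^{\tau+1}$, and sum over $s$. We get $S\le21TF+T\Gamma+S/49$, so $\kappa S\le(21F+\Gamma)/48$. Since $\Gamma\ge0$, \eqref{eq:basic} yields
\begin{equation}\label{eq:key}
F/2\le K\beta L+X.
\end{equation}

\textbf{Step 2. The final state.} Let $\nu=\bbE\lVert y^{\tau+1}\rVert_\infty/L$. Jensen's inequality gives $F\ge\beta Le^\nu/2$. We always have $X\le2T$. If $\delta>0$, then $D(\lambda)\ge\delta\lVert\lambda\rVert_1-1$, so $D$ has a minimizer $\lambda^*$ with $\lVert\lambda^*\rVert_1\le2/\delta$. By \eqref{eq:sub} at $\lambda^*$, we then have $X\le\bbE[\lambda^*\cdot y^{\tau+1}]\le2L\nu/\delta$. Substituting into \eqref{eq:key} and using $\max\{1,\nu\}\le e^{\nu/2}$ gives
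\[
e^{\nu/2}\le4K+(8/\beta)\min\{1/\delta,T/L\}.
\]
That is, $L\nu\le Y$.

\textbf{Step 3. Violation and regret.} By the definition of $\tilde g^t$,
\[
\sum_{t\le\tau}c_k^t-\tau b_k\le y_k^{\tau+1}\le\sum_{t\le\tau}c_k^t-\tau\alpha_kb_k.
\]
The left inequality and the stopping rule give $\bbE[T-\tau]\le(L\nu+\bar C)/\underline b$. The right inequality bounds the violation by $L\nu+\bar b\,\bbE[T-\tau]$, as required. By weak duality and \eqref{eq:key}, the regret is at most
\[
-X+D^*\bbE[T-\tau]\le K\beta L-\beta Le^\nu/4+\bbE[T-\tau].
\]
Inserting the bound on $\bbE[T-\tau]$ and maximizing over $\nu\ge0$ proves the regret bound. On $\calI_K(\delta)$ we have $\tau=T$, which gives the last statement.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
The upper bound is Theorem \ref{thm:upper} with $\beta=R/(KL)$. For the lower bound, note that the hypothesis forces $T\ge C_1$. Take a tuning with worst-case regret at most $R$ and worst-case violation $V_0$, and set $V=\max\{V_0,\sqrt T\}$. If $V\le T^{2/3}$, Theorem \ref{thm:lower} gives $V\ge C^{-1}\sqrt T\log(M\sqrt T/R)$. If $V>T^{2/3}$, the same holds for large $T$ because $M\sqrt T/R\le T$. When $C_1>e^C$ this bound exceeds $\sqrt T$, so $V=V_0$.
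\end{proof}

\subsection{Proof of Theorem \ref{thm:potential}}
\begin{proof}
Let $\zeta_0=10^{-6}$. Suppose that a rule has regret at most $\zeta_0T$ and violation at most $\zeta_0\sqrt T$ on all the instances in the statement. In this proof $q^t=\sum_{s<t}a^s$. Put $\rho=\sqrt T$, $B=11\zeta_0\rho$ and $\mu^\circ=(\rho,\rho)$. Let $\mathcal D$ be the closed disc of radius $\rho/2$ around $\mu^\circ$.

\textbf{Step 1. The conjugate of $\Phi$ is Lipschitz on $\mathcal D$.} For a unit vector $e$, let $p_e=\mu^\circ\cdot e+\rho/2$, so that $|p_e|\le2\rho$. Consider the two actions $(a,f)=(0,0)$ and $(a,f)=(e,p_e)/(2\rho)$. Suppose that $\nabla\Phi(Be)\cdot e<p_e$. By convexity, the state then travels a distance of at least $B$ along $e$. If some $e_k\ge0.1$, the violation is at least $1.1\zeta_0\sqrt T$. Otherwise $e_1+e_2\le-0.6$, so $p_e\le-0.1\rho$ and the regret is at least $1.1\zeta_0T$. Both are excluded.

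Therefore $\nabla\Phi(Be)\cdot e\ge p_e\ge\mu\cdot e$ for all unit $e$ and all $\mu\in\mathcal D$. For such $\mu$, the supremum in $H(\mu)=\sup_q\{\mu\cdot q-\Phi(q)\}$ is attained at some $q$ with $\lVert q\rVert\le B$. So $H$ is $B$-Lipschitz on $\mathcal D$.

\textbf{Step 2. A point where $\Phi$ bends sharply.} We use the classical device of touching $H$ from above with a paraboloid. Let $\mu^*$ maximize $H(\mu)-(8B/\rho)\lVert\mu-\mu^\circ\rVert^2$ on $\mathcal D$. Comparison with $\mu^\circ$ gives $\lVert\mu^*-\mu^\circ\rVert\le\rho/8$. With $q^*=(16B/\rho)(\mu^*-\mu^\circ)$, maximality gives
\[
H(\mu^*+\pi)\le H(\mu^*)+q^*\cdot\pi+88\zeta_0\lVert\pi\rVert^2\qquad\text{for }\lVert\pi\rVert\le\rho/4.
\]
So $q^*$ is the only subgradient of $H$ at $\mu^*$. It is therefore the maximizer defining $H(\mu^*)$, and $\lVert q^*\rVert\le B$. Now use $\Phi(q)\ge(\mu^*+\pi)\cdot q-H(\mu^*+\pi)$ with $\pi$ of length $100$ in the direction of $q-q^*$. We obtain
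\begin{equation}\label{eq:growth}
E(q):=\Phi(q)-\Phi(q^*)-\mu^*\cdot(q-q^*)\ge100\lVert q-q^*\rVert-1.
\end{equation}

\textbf{Step 3. The instance.} Let $m=\lVert\mu^*\rVert\le1.6\rho$, $u=\mu^*/m$ and $\epsilon=10^{-3}/m$, and let $v$ be a unit vector orthogonal to $u$. For each $\xi\in\{\pm1/4,\pm1/2\}$ and $s\in\{\epsilon,-3\epsilon\}$ there is an action with
\[
a=\xi v+su,\qquad f=ms+\tfrac12\one(|\xi|=1/4).
\]
A ninth action has shortfall $0$ and revenue $0.49$. It gives $\OPT(\calP)\ge0.49T$. It is never chosen, because one of the other actions always has score at least $1/2$.

Write $q^t-q^*=x_tu+y_tv$ and $\nabla E(q^t)=\mu^t-\mu^*=p_tu+d_tv$. Since $\mu^t$ and $u$ are nonnegative vectors, $p_t\ge-m$. The rule picks $s_t=\epsilon$ if $p_t<0$ and $s_t=-3\epsilon$ if $p_t>0$. Call period $t$ \emph{good} if it picks $|\xi|=1/4$. This requires $|d_t|\le2$.

\textbf{Step 4. Three types of good period.} Let $t$ be good with $E(q^t)>1$. Convexity gives $p_tx_t+d_ty_t\ge E(q^t)$. By \eqref{eq:growth}, $|d_ty_t|\le(E(q^t)+1)/50$, so $p_tx_t\ge0.9$. Hence $t$ is of one of two types:
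\[
\text{(U)}\quad x_t\le-900\epsilon\ \text{ and }\ s_t=\epsilon;\qquad\qquad\text{(D)}\quad x_t>0\ \text{ and }\ s_t=-3\epsilon.
\]
Next let $t$ and $t+1$ both be good, with $E(q^t)\le1$. We call such a period $t$ type (L). By \eqref{eq:growth}, $\lVert q^t-q^*\rVert\le0.02$. So $\lVert q^{t+1}-q^*\rVert\ge0.23$ and $E(q^{t+1})\ge22$. Convexity gives
\[
21\le E(q^{t+1})-E(q^t)\le p_{t+1}s_t+1/2.
\]
If $p_{t+1}\le0$, then $|p_{t+1}s_t|\le0.003$, which is impossible. So $p_{t+1}>0$ and $s_t=\epsilon$. It follows that $t+1$ has type (D) and that $x_t>-\epsilon$.

\textbf{Step 5. Counting.} Suppose that $t$, $t+1$ and $t+2$ are all good. The types of $t$ and $t+1$ must then be UU, DD, DL or LD. In the first case, $x$ rises by $2\epsilon$ over the two periods and stays below $-4\epsilon$. In the other cases, it falls by at least $2\epsilon$ and ends above $-3\epsilon$. So $|x+4\epsilon|$ falls by at least $2\epsilon$ in every case. Over any two periods it rises by at most $6\epsilon$.

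There are $N=\lfloor(T-1)/2\rfloor$ odd values $t\le T-2$. Let $N_1$ count those for which $t$, $t+1$, $t+2$ are not all good. Since $|x_1|\le B\le0.02\epsilon T$,
\[
0\le0.02\epsilon T+4\epsilon-2\epsilon(N-N_1)+6\epsilon N_1.
\]
So $N_1\ge T/10$ for large $T$. Each period lies in at most two of these triples, so at least $T/20$ periods are not good. The revenue is then at most $0.475T+m\epsilon T=0.476T$. The regret is at least $0.014T$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}
\begin{proof}
Use $y^t$ and $\Phi_t=L\cosh(y^t/L)$ from the proof of Theorem \ref{thm:upper}, and let $d_t=D_t(\lambda^t)=f^t+\lambda^t\tilde g^t$. Every context has an action with cost in $[1,2]$, so $d_t\ge-1$. Hence $|\lambda^t\tilde g^t|\le d_t+3$. Also $|\tilde g^t|\le2$ and $\cosh(y^t/L)\le|\lambda^t|+1$. For $L\ge4$, Taylor's theorem gives
\[
\Phi_{t+1}-\Phi_t\le-\lambda^t\tilde g^t+\frac{(\tilde g^t)^2(|\lambda^t|+1)}L\le f^t-\Big(1-\frac2L\Big)d_t+\frac{10}L .
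\]
The right side is at most $4$. So $\Phi_{T+1}\le L+4T$, and $|y^{T+1}|\le L\log(2+8T/L)$ on every sample path. This bounds the violation. For the regret, sum the inequality over $t$ and use $\Phi_{T+1}\ge\Phi_1$, $\bbE\sum_td_t\ge\OPT(\calP)$ and $\OPT(\calP)\le T$. This gives $\bbE\sum_tf^t\ge\OPT(\calP)-12T/L$.
\end{proof}

\end{document}
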